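# The minimax Wasserstein radius for conditional quantile prediction with proportionally many fixed features

Claude

*Autonomous unpublished manuscript*

**Public summary**

- For linear models with i.i.d. errors, a known tail bound and proportionally many features, the smallest valid Wasserstein radius is determined up to constants in the worst case over fixed designs.
- The radius has four regimes in the tail exponent, and its order is the same for every Wasserstein order.
- For tail exponents up to two and query points of small leverage, the same rate is the worst-case minimax excess cost of quantile prediction.

**Abstract:** The regression-then-robustify method of Cheng and Xie obtains its finite-sample guarantee from a $p$-Wasserstein ball that covers the conditional law of the response. We determine how small such a ball can be, with any data-driven center, when the number $q$ of fixed features is at least a constant fraction of the sample size $N$. The errors are i.i.d. and centered, a bound on $\mathbb E\exp(|\varepsilon|^a)$ is known, and the confidence level is fixed. Let $d=\max\{N-2q,16\}$ and let $h$ be the leverage of the query point. In the worst case over designs, the minimax radius has order $\sqrt h+\psi_a(d)$. Here $\psi_a(d)$ equals $1$ for $a<1$, $1/\log\log d$ for $a=1$, $(\log d)^{-(1-1/a)}$ for $1<a\le2$, and $(\log\log d/\log d)^{1-1/a}$ for $a>2$. For $a\le2$ and sufficiently small $h$, the worst-case minimax excess quantile cost also has order $\psi_a(d)$.

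**Keywords:** distributionally robust optimization; Wasserstein metric; minimax lower bound; fixed design; conditional quantile prediction

**2020 Mathematics Subject Classification:** 90C17; 62G05; 62C20

## 1 Introduction

Wasserstein distributionally robust optimization (DRO) certifies a decision by placing the unknown distribution in a ball around an estimate [1]. Qi et al. [2] used this idea for conditional quantile prediction under a fixed design, with a ball centered at the empirical law of the ordinary least squares (OLS) residuals. Cheng and Xie [3] treated Wasserstein orders $p>1$. Assuming $\mathbb E\exp(|\varepsilon|^a)<\infty$ for some $a>p$, they gave a finite-sample guarantee whose radius vanishes when the number $q$ of features is fixed. Kannan et al. [4] studied residual-based balls for general decision problems. Zhang et al. [5] solved the robust quantile problem in closed form and obtained guarantees of order $N^{-1/2}$ in fixed dimension under moment conditions.

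Replacing errors by residuals costs at most order $\sqrt{q/N}$ in the 2-Wasserstein distance, but the residual law is inconsistent when $q$ is proportional to $N$ [6]. This case arises, for example, when each product has its own demand level and only a few sales records. El Karoui and Purdom [7] proposed deconvolving leave-one-out residuals, using a Gaussian approximation for certain random designs. For fixed designs, low-order error cumulants can be estimated from residuals [8, 9]. For repeated measurements, identification of the error law goes back to Kotlarski [10], and Evdokimov and White [11] showed how light tails can replace conditions on zeros of characteristic functions. Leverages below $1/2$ are a familiar sufficient condition in variance estimation [12, 13]. To our knowledge, none of this work gives the minimax accuracy for the whole error law over arbitrary fixed designs.

We find this accuracy, and hence the limit of any improvement of the guarantee in Ref. [3], when $q\ge\gamma N$ for a fixed $\gamma>0$. Put $d=\max\{N-2q,16\}$ and

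$$
\psi_a(d)=\begin{cases}
1,&0<a<1,\\
1/\log\log d,&a=1,\\
(\log d)^{-(1-1/a)},&1<a\le2,\\
(\log\log d/\log d)^{1-1/a},&a>2.
\end{cases}\tag{1}
$$

For i.i.d. centered errors with a known bound on $\mathbb E\exp(|\varepsilon|^a)$, we construct a center that makes a radius of order $\sqrt h+\psi_a(d)$ valid for every design, where $h$ is the leverage of the query point. For some designs, no center does better. The effective sample size is therefore $N-2q$, even when this number is much smaller than $\sqrt N$. For $a\le2$ and small $h$, the lower bound also holds for the excess cost of every predictor, robust or not.

Similar logarithmic rates occur in Gaussian deconvolution [14] and in multivariate deconvolution with unknown noise [15]. Like Ref. [15], we use analytic continuation. Those models have i.i.d. observations, whereas our residuals are dependent and each is blurred in its own way by the unknown law itself. Our lower bounds use Ingham's products of sinc functions [16] and the sampling identities of quantization theory [17]. The extra factor for $a>2$ comes from a design built on a finite affine plane.

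Section 2 defines the minimax radius. Section 3 constructs the new center and proves its guarantee. Section 4 gives the lower bounds, and Section 5 combines them into the main theorem. Section 6 lists what remains open.

## 2 Problem formulation

### 2.1 Wasserstein distance

For $p\in[1,\infty)$ and laws $P,Q$ on $\mathbb R$, let $W_p(P,Q)$ be the infimum of $(\mathbb E|\xi-\xi'|^p)^{1/p}$ over couplings of $\xi\sim P$ and $\xi'\sim Q$. Write $\mathbb B_r(P)=\{Q:W_p(P,Q)\le r\}$. The expectations of a 1-Lipschitz function under $P$ and $Q$ differ by at most $W_1(P,Q)\le W_p(P,Q)$. By Theorem 6.15 of Ref. [18],

$$
W_p(P,Q)^p\le2^{p-1}\int|u|^p\,|P-Q|(du).\tag{2}
$$

We write TV for total variation distance and $\operatorname{sinc}u=(\sin u)/u$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

### 2.2 Ordinary least squares estimation

We observe $y=X\beta+\varepsilon\in\mathbb R^N$, where $X$ is deterministic and $\beta\in\mathbb R^q$ is unrestricted. Fix $\gamma\in(0,1/2)$, $a>0$ and $A>1$.

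**Assumption 1.** The $N\times q$ matrix $X$ has rank $q$, and $\gamma N\le q\le N$.

**Assumption 2.** The errors are i.i.d. with a law $F$ in the class $\mathcal F$ of mean-zero laws satisfying $\mathbb E\exp(|\varepsilon_1|^a)\le A$.

No relation between $a$ and $p$ is required. Let $H=X(X^\top X)^{-1}X^\top$ and $M=I-H$, so the residual vector is $My=M\varepsilon$. The leverage of a query point $x\in\mathbb R^q$ is $h=x^\top(X^\top X)^{-1}x$. The OLS estimator $\hat\beta$ satisfies

$$
\mathbb E\big(x^\top(\hat\beta-\beta)\big)^2=\sigma_F^2h,\tag{3}
$$

and the variance $\sigma_F^2$ is bounded on $\mathcal F$.

### 2.3 Conditional quantile prediction and the minimax radius

Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. Let $P_x$ be the law of $x^\top\beta+\varepsilon_1$. With the check loss $\rho_\alpha(u)=u(\alpha-1_{\{u\le0\}})$, a prediction $v$ costs $V(v)=\mathbb E_{P_x}\rho_\alpha(Y-v)$. Put $V^*=\min_vV(v)$.

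Given a data-driven center $\hat P$, let $\hat v$ solve

$$
\hat V=\min_v\sup_{Q\in\mathbb B_r(\hat P)}\mathbb E_Q\rho_\alpha(Y-v).
$$

The method of Ref. [3] takes $\hat P$ to be the empirical residual law translated by $x^\top\hat\beta$. Since $\rho_\alpha$ is 1-Lipschitz, the event $P_x\in\mathbb B_r(\hat P)$ implies

$$
V(\hat v)\le\hat V\le V^*+2r.\tag{4}
$$

**Definition 1.** The minimax radius $r^*(X,x)$ is the infimum of all $r$ for which some estimator $\hat P$ satisfies

$$
\mathbb P\{W_p(\hat P,P_x)\le r\}\ge1-\eta\quad\text{for all }\beta\in\mathbb R^q,\ F\in\mathcal F.
$$

The minimax excess cost $\mathcal E^*(X,x)$ is defined in the same way, with an arbitrary predictor $\hat v$ and the event $V(\hat v)-V^*\le r$.

By (4), $\mathcal E^*\le2r^*$. Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $(a,A,p,\alpha,\eta,\gamma)$. For $a>1$, put $a'=a/(a-1)$.

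## 3 Finite-sample guarantee

We first estimate $\Lambda_F(t)=\log\mathbb E_Fe^{t\varepsilon_1}$ on an interval and then pass to $W_p$. Until Proposition 1, assume that $a\ge1$ and that $d$ exceeds a large constant, so $d=N-2q$.

If $a=1$ or $a>2$, put $T=1/100$ and let $B_1\preceq B_2$ mean $B_1\le CB_2$. If $1<a\le2$, put $T=c_1(\log d)^{1/a'}\ge1$ and let it mean $B_1\le C\exp(CT^{a'})B_2$. The small constant $c_1$ is chosen in Lemma 3, and $C$ does not depend on it. In this section, $O(B)$ denotes a term whose absolute value is $\preceq B$.

For $F\in\mathcal F$, we have $\Lambda_F\ge0$ and $\Lambda_F(t)\le Ct^2$ for $|t|\le1/2$. For $a>1$, Young's inequality gives $\Lambda_F(t)\le\log A+|t|^{a'}$. Independence, together with $a'\ge2$ when $1<a\le2$, gives the first bound below. The second is the Marcinkiewicz–Zygmund inequality:

$$
\mathbb Ee^{16T|v^\top\varepsilon|}\preceq1\quad(\|v\|\le2),\qquad\|u^\top\varepsilon\|_8\le C\|u\|.\tag{5}
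$$

In particular, the first three derivatives of $\Lambda_F$ are $O(1)$ on $[-T,T]$.

**Lemma 1.** Let $\mathbf U,\mathbf V$ be $K\times N$ matrices of operator norm at most 2, with rows $u_k,v_k$. Let $\varphi\in C^2$ satisfy $|\varphi(s)|+|\varphi'(s)|+|\varphi''(s)|\preceq e^{T|s|}$, and put $\varphi_k=\varphi(v_k^\top\varepsilon)$. Then, for $z\in\mathbb R^K$,

$$
\operatorname{Var}\sum_kz_k\varphi_k\preceq\|z\|^2,\qquad
\operatorname{Var}\sum_k(u_k^\top\varepsilon)\varphi_k\preceq\sum_k\|u_k\|^2+\sum_k(\mathbb E\varphi_k)^2.
$$

**Proof.** Let $f(\varepsilon)$ be either sum. Obtain $\varepsilon^{[j]}$ by setting the $j$th coordinate to zero, and let $\Gamma_j$ be the maximum of $|\partial_j^2f|$ on the segment from $\varepsilon^{[j]}$ to $\varepsilon$. The Efron–Stein inequality [19, Theorem 3.1] states that $\operatorname{Var}f\le\sum_j\mathbb E(f(\varepsilon)-f(\varepsilon^{[j]}))^2$. Moreover,

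$$
|f(\varepsilon)-f(\varepsilon^{[j]})|\le|\varepsilon_j\partial_jf(\varepsilon^{[j]})|+\varepsilon_j^2\Gamma_j,\qquad
|\partial_jf(\varepsilon^{[j]})|\le|\partial_jf(\varepsilon)|+|\varepsilon_j|\Gamma_j.
$$

Since $\varepsilon_j$ is independent of $\varepsilon^{[j]}$,

$$
\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2+C\sum_j\|\Gamma_j\|_4^2.\tag{6}
$$

On the segment, the argument of $\varphi_k$ has absolute value at most $|v_k^\top\varepsilon|+2|\varepsilon_j|$, so (5) applies.

For the first sum, $\nabla f=\mathbf V^\top(z_k\varphi'(v_k^\top\varepsilon))_k$, which gives $\mathbb E\|\nabla f\|^2\preceq\|z\|^2$. Also $\|\Gamma_j\|_4\preceq\sum_k|z_k|v_{kj}^2$. All rows and columns of $\mathbf V$ have norm at most 2, so Cauchy–Schwarz gives $\sum_j(\sum_k|z_k|v_{kj}^2)^2\le16\|z\|^2$. The first claim follows from (6).

For the second sum,

$$
\nabla f=\mathbf U^\top(\varphi_k)_k+\mathbf V^\top\big((u_k^\top\varepsilon)\varphi'(v_k^\top\varepsilon)\big)_k.
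$$

The last term has mean square $\preceq\sum_k\|u_k\|^2$. Applying the first claim to each column of $\mathbf U$ gives $\mathbb E\|\mathbf U^\top(\varphi_k)_k\|^2\preceq\sum_k(\mathbb E\varphi_k)^2+\sum_k\|u_k\|^2$. Finally,

$$
\|\Gamma_j\|_4\preceq\sum_k|u_{kj}v_{kj}|+\sum_k\|u_k\|v_{kj}^2,
$$

and Cauchy–Schwarz gives $\sum_j\|\Gamma_j\|_4^2\preceq\sum_k\|u_k\|^2$. ∎

**Lemma 2.** There is an estimator $\hat F\in\mathcal F$ such that, for every $\beta$ and $F$, with probability at least $1-\eta/2$,

$$
\sup_{|t|\le T/2}|\Lambda_{\hat F}(t)-\Lambda_F(t)|\preceq d^{-1/40}.
$$

**Proof.** We construct a number $\epsilon\le1$, a data-driven curve $\hat\Psi:[-T,T]\to\mathbb R^2$, and deterministic curves $\Psi_F$ with $\|\Psi_F'\|\preceq1$, having two properties:

(a) $\mathbb E_F\|\hat\Psi(t)-\Psi_F(t)\|\preceq\epsilon$ for every $t$.

(b) If $F,G\in\mathcal F$ and $\sup_t\|\Psi_F(t)-\Psi_G(t)\|\preceq\sqrt\epsilon$, then $L=\Lambda_F-\Lambda_G$ is $O(d^{-1/40})$ on $[-T/2,T/2]$.

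These properties suffice. Take a sequence of laws in $\mathcal F$ whose curves are dense in $\{\Psi_G:G\in\mathcal F\}\subset L^1[-T,T]$. Let $\hat F$ be the first whose distance to $\hat\Psi$ is within $\epsilon$ of the infimum. By (a) and Markov's inequality, $\int\|\Psi_{\hat F}-\Psi_F\|\preceq\epsilon$ with probability at least $1-\eta/2$. The Lipschitz bound turns this into a uniform bound $O(\sqrt\epsilon)$, and (b) applies.

Put $m_i=M_{ii}$ and $\delta=d^{-1/10}$. Since $M$ is a projection of rank $N-q$,

$$
\sum_{j\ne i}M_{ij}^2=m_i(1-m_i)\le\frac14,\qquad\sum_i\Big(m_i-\frac12\Big)=\frac d2.\tag{7}
$$

Call $\{i,j\}$ a *pair* if $M_{ij}<-(1-\delta)/2$. By (7), distinct pairs are disjoint. Let $\mathcal I$ be the set of unpaired indices with $m_i\ge1/2$.

*Case 1: $|\mathcal I|\ge d/2$.* For $i\in\mathcal I$, put $v_i=M\mathbf e_i/m_i$, where $\mathbf e_i$ is the $i$th coordinate vector. Then

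$$
v_{ii}=1,\qquad\sum_{j\ne i}v_{ij}^2\le1,\qquad v_{ij}\ge-(1-\delta).
$$

Define

$$
\hat\Psi(t)=\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e^{tv_i^\top y},\ \frac{\|My\|^2}{N-q}\Big),\qquad
\Psi_F(t)=\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e^{\sum_j\Lambda_F(tv_{ij})},\ \sigma_F^2\Big).
$$

Here $\Psi_F=\mathbb E\hat\Psi$. Lemma 1 and the bound $\operatorname{Var}(\varepsilon^\top M\varepsilon)\le C(N-q)$ give (a) with $\epsilon=d^{-1/2}$.

To prove (b), put $\omega(t)=t^2+|t|^3$ and extend $|L|/\omega$ continuously to zero. Let its maximum $\zeta$ on $[-T,T]$ be attained at $t_0$. If $|t_0|\le\delta^{1/3}$, then Taylor's formula and $|\sigma_F^2-\sigma_G^2|\preceq d^{-1/4}$ give $\zeta\preceq\delta^{1/3}$.

Suppose $|t_0|>\delta^{1/3}$. Exchanging $F$ and $G$ if necessary, assume $L(t_0)=\zeta\omega(t_0)$, and put $D_i=\sum_jL(t_0v_{ij})$. If $\max_{j\ne i}|v_{ij}|\le1-\delta$, then

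$$
D_i\ge\zeta\big(\omega(t_0)-t_0^2-(1-\delta)|t_0|^3\big)\ge\zeta\delta^2.
$$

In any other row, one off-diagonal entry lies in $(1-\delta,1]$, and the squares of the remaining ones sum to at most $2\delta$. Thus $D_i=2L(t_0)+O(\delta)$. If such a row has $D_i<L(t_0)$, then $L(t_0)\preceq\delta$, and again $\zeta\preceq\delta^{1/3}$.

Otherwise $D_i\ge\zeta\delta^2$ for all $i\in\mathcal I$. The exponents in $\Psi_G$ are nonnegative, so the first coordinates of $\Psi_F(t_0)$ and $\Psi_G(t_0)$ differ by at least $\zeta\delta^2$. Hence $\zeta\preceq d^{-1/4}\delta^{-2}=d^{-1/20}$. In every case $\zeta\preceq d^{-1/30}$, which proves (b).

*Case 2: $|\mathcal I|<d/2$.* By (7), the sum of $m_i+m_j-1$ over all pairs is at least $d/4$. For a pair $k=\{i,j\}$, put

$$
s_k=\frac{\mathbf e_i+\mathbf e_j}{\sqrt2},\qquad o_k=\frac{\mathbf e_i-\mathbf e_j}{\sqrt2},\qquad u_k=Ms_k,\qquad v_k=Mo_k,
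$$

$$
\lambda_k=\|u_k\|^2,\qquad\mu_k=\|v_k-o_k\|^2,\qquad\nu_k=s_k^\top Mo_k.
$$

Direct calculation gives

$$
\lambda_k+\mu_k=1+2M_{ij}<\delta,\qquad\lambda_k-\mu_k=m_i+m_j-1,\qquad\nu_k^2\le\lambda_k.
$$

Keep only the $K$ pairs with $\lambda_k\ge\mu_k$. Put $S=\sum_k\lambda_k$ and $\theta=\sum_k\nu_k^2/S$. Then $K\ge S\ge d/4$ and $0\le\theta\le1$.

For one retained pair, write $\Sigma=s_k^\top\varepsilon$ and $\Delta=o_k^\top\varepsilon$. The law of $(\Sigma,\Delta)$ does not depend on $k$ and is invariant under $\Delta\mapsto-\Delta$. Define

$$
\Phi_F(t)=\mathbb E\cosh(t\Delta),\qquad\Theta_F(t)=\mathbb E[\Sigma\cosh(t\Delta)].
$$

We can write

$$
u_k^\top\varepsilon=\lambda_k\Sigma+\nu_k\Delta+Z_1,\qquad v_k^\top\varepsilon-\Delta=\nu_k\Sigma-\mu_k\Delta+Z_2,
$$

where $(Z_1,Z_2)$ is centered and independent of $(\Sigma,\Delta)$. Both left sides have $L^8$ norm at most $C\sqrt{\lambda_k}$. By Taylor's formula and (5),

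$$
\cosh(tv_k^\top\varepsilon)=\cosh(t\Delta)+t(\nu_k\Sigma+Z_2)\sinh(t\Delta)+R_k,\qquad\|R_k\|_2\preceq\lambda_k.
$$

Terms that are odd in $\Delta$ have mean zero. Therefore

$$
\begin{aligned}
w_k:=\mathbb E\cosh(tv_k^\top\varepsilon)&=\Phi_F(t)+O(\lambda_k),\\
\mathbb E[(u_k^\top\varepsilon)\cosh(tv_k^\top\varepsilon)]&=\lambda_k\Theta_F(t)+\nu_k^2\,t\Theta_F'(t)+O(\lambda_k^{3/2}).
\end{aligned}\tag{8}
$$

Take $\Psi_F=(\Phi_F,\ \Theta_F+\theta t\Theta_F')$ and $\hat\Psi=(\hat\Phi,\hat\Theta)$, where

$$
\hat\Phi(t)=\frac1K\sum_k\cosh(tv_k^\top y),\qquad
\hat\Theta(t)=\frac1S\sum_k(u_k^\top y)\big(\cosh(tv_k^\top y)-\hat\Phi(t)\big).
$$

By Lemma 1 and (8), $\operatorname{Var}\hat\Phi\preceq1/K$ and $\mathbb E|\hat\Phi-\Phi_F|\preceq\delta+K^{-1/2}$. With $\bar w=K^{-1}\sum_kw_k$,

$$
S\hat\Theta=\sum_k(u_k^\top\varepsilon)\big(\cosh(tv_k^\top\varepsilon)-\bar w\big)-(\hat\Phi-\bar w)\sum_ku_k^\top\varepsilon.
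$$

The last term has $L^1$ norm $O(1)$, because $\|\sum_ku_k\|\le\sqrt K$. By Lemma 1, the first sum has variance $\preceq S+\sum_k(w_k-\bar w)^2\preceq S$, however large $K$ is. Its mean is given by (8). Thus

$$
\mathbb E|\hat\Theta-\Theta_F-\theta t\Theta_F'|\preceq\sqrt\delta+S^{-1/2},
$$

and (a) holds with $\epsilon=d^{-1/20}$.

For (b), put $g=\Theta_F-\Theta_G$ and $\tilde g(t)=g(t)+\theta tg'(t)$. Since $\frac{d}{ds}[s\,g(ts^\theta)]=\tilde g(ts^\theta)$, we have $g(t)=\int_0^1\tilde g(ts^\theta)\,ds$. So both $\Phi_F-\Phi_G$ and $\Theta_F-\Theta_G$ are $O(d^{-1/40})$. Also $\Phi_F\ge1$ and, with $s=t/\sqrt2$,

$$
\log\Phi_F(t)=\Lambda_F(s)+\Lambda_F(-s),\qquad\sqrt2\,\frac{\Theta_F(t)}{\Phi_F(t)}=\Lambda_F'(s)+\Lambda_F'(-s).
$$

These identities bound the even part of $L$ and the derivative of its odd part by $O(d^{-1/40})$ on $|s|\le T/\sqrt2$. Integration proves (b). ∎

**Lemma 3.** If $c_1$ is small enough, $F,G\in\mathcal F$, and $|\Lambda_F-\Lambda_G|\preceq d^{-1/40}$ on $[-T/2,T/2]$, then $W_p(F,G)\le C\psi_a(d)$.

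**Proof.** Let $D(z)=\mathbb E_Fe^{z\varepsilon_1}-\mathbb E_Ge^{z\varepsilon_1}$. For small $c_1$ and large $d$, we have $|D|\le d^{-1/50}$ on $[-T/2,T/2]$.

Suppose that $g$ is analytic and bounded by 1 in the unit disk, and that $|g|\le\epsilon<1$ on $[-\theta,\theta]$, where $0<\theta\le1/2$. Then

$$
\max_{|w|\le\varrho}|g(w)|\le\epsilon^{\,c_*\log(1/\varrho)/\log(1/\theta)}\qquad(\theta\le\varrho<1),\tag{9}
$$

with an absolute constant $c_*>0$. To see this, slit the disk $|w|<2\theta$ along $[-\theta,\theta]$. The two-constants theorem [20] bounds $|g|$ by $\epsilon$ raised to the harmonic measure of the slit. By scale invariance, this measure is at least an absolute $c_*$ on $|w|=3\theta/2$. Hence $|g|\le\epsilon^{c_*}$ on $|w|\le\theta$, and Hadamard's three-circles theorem gives (9).

For $a>1$, the function $D$ is entire and $|D(z)|\le2A\exp(|z|^{a'})$. Put $\Omega=c_2/\psi_a(d)$ and apply (9) with

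$$
g(w)=\frac{D(2\Omega w)}{2A\exp((2\Omega)^{a'})},\qquad\varrho=\frac12,\qquad\theta=\min\Big\{\frac12,\frac T{4\Omega}\Big\}.
$$

If $a\le2$ and $c_2\le c_1/2$, then $\theta=1/2$. If $a>2$, then $\log(1/\theta)\le\log\log d$. In both cases,

$$
|D(z)|\le2A\exp\big\{\big((2c_2)^{a'}-c\big)\psi_a(d)^{-a'}\big\}\qquad(|z|\le\Omega),
$$

with an absolute $c$. Choose $c_2$ so that $(2c_2)^{a'}\le c/2$.

For $a=1$, the function $D$ is analytic and bounded by $2A$ in the strip $|\operatorname{Re}z|<1$. Define $g$ on the unit disk by $g(\tan(\pi z/4))=D(z)/(2A)$. Apply (9) with $\theta=\tan(\pi T/8)$, $\Omega=\pi^{-1}\log\log d$ and $\varrho=\tanh(\pi\Omega/4)$. Here $\log(1/\varrho)\ge(\log d)^{-1/2}$.

In all cases $\Omega\asymp1/\psi_a(d)$, $1\le\Omega\le\log d$, and

$$
|D(iu)|\le C\exp(-c\sqrt{\log d})\qquad(-\Omega\le u\le\Omega).
$$

Let $Z$ be independent of the errors, with density proportional to $\operatorname{sinc}^{2l}(u/(2l))$, where $l=\lceil p\rceil+1$. Its $2p$th absolute moment is finite, and its characteristic function vanishes outside $[-1,1]$. Adding $Z/\Omega$ moves each of $F,G$ by at most $C/\Omega$ in $W_p$. By Fourier inversion, the resulting densities $f_F,f_G$ differ uniformly by at most $C\Omega\exp(-c\sqrt{\log d})$. Splitting the integral at $|u|=\Omega$ gives

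$$
\int|u|^p|f_F-f_G|\,du\le C\Omega^{p+2}e^{-c\sqrt{\log d}}+C\Omega^{-p}\le C\Omega^{-p}.
$$

Now apply (2). ∎

**Proposition 1.** (Finite-sample guarantee) Under Assumptions 1 and 2, for every $a>0$ there is a center $\hat P$ such that the ball of radius $r=C(\sqrt h+\psi_a(d))$ contains $P_x$ with probability at least $1-\eta$. On that event, (4) holds.

**Proof.** For $a\ge1$ and large $d$, Lemmas 2 and 3 give $W_p(\hat F,F)\le C\psi_a(d)$ with probability at least $1-\eta/2$. In the remaining cases $\psi_a(d)\ge c$, and we take $\hat F$ to be the point mass at zero. Let $\hat P$ be $\hat F$ translated by $x^\top\hat\beta$, and apply Chebyshev's inequality to (3). ∎

**Remark 1.** The center of Ref. [3] does not attain a vanishing radius under Assumption 1. For errors $\pm b$ with equal probabilities, the $W_1$ distance from the empirical residual law to $F$ is at least $b-\|M\varepsilon\|/\sqrt N$. This equals $b(1-\sqrt{1-q/N})+o_{\mathbb P}(1)$ for every design.

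## 4 Lower bounds

Put $\eta_0=(1-2\eta)/5$. Call two laws $F_+,F_-\in\mathcal F$ *confounded* by $X$ if the corresponding laws of $M\varepsilon$ are within $\eta_0$ in TV. Let $R_\pm(v)$ be $\mathbb E_{F_\pm}\rho_\alpha(\varepsilon_1-v)$ minus its minimum over $v$.

### 4.1 Reduction to two error laws

**Lemma 4.** For every $X$ and $x$, we have $r^*(X,x)\ge c\sqrt h$. If $X$ confounds $F_+$ and $F_-$, then also

$$
r^*(X,x)\ge\tfrac12W_1(F_+,F_-)-C\sqrt h,\qquad
\mathcal E^*(X,x)\ge\tfrac12\inf_v\{R_+(v)+R_-(v)\}-C\sqrt h.
$$

**Proof.** For the first claim, assume $h>0$. Use the error density $f(u)=b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$, where $b=(\log A)^{1/a}$. Since $\sqrt f$ has a square-integrable derivative, the squared Hellinger distance between $f$ and its translate by $s$ is at most $Cs^2$.

Compare $\beta=0$ with $\beta=\tau(X^\top X)^{-1}x/\sqrt h$, for which $\|X\beta\|=\tau$. For a small constant $\tau$, the two data laws are within $\eta_0$ in TV. A valid ball therefore contains both targets $P_x$ with positive probability. These targets are $\tau\sqrt h$ apart.

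For the other claims, draw $\beta\sim\mathcal N(0,s^2I)$ independently of $\varepsilon$, and write

$$
y=X\big(\beta+(X^\top X)^{-1}X^\top\varepsilon\big)+M\varepsilon.
$$

Conditioning on $\varepsilon$ and using dominated convergence, the TV distance between the laws of $y$ and $X\beta+M\varepsilon$ tends to zero as $s\to\infty$. For large $s$, the marginal laws of $y$ under $F_+$ and $F_-$ are thus within $2\eta_0$.

Let $\hat P$ be valid with radius $r$, and translate it by $-x^\top\hat\beta$. By (3), the translate is within $r+C\sqrt h$ of the true error law with probability at least $1-\eta-\eta_0$. Under $F_+$, it is therefore that close to both laws with probability at least $1-2\eta-4\eta_0>0$. The triangle inequality gives the bound on $r^*$. The same argument applies to $\hat v-x^\top\hat\beta$, because $R_\pm$ are 1-Lipschitz. ∎

In both constructions below, $F_-$ is the reflection of $F_+$. A group of one or two observations with its own mean parameter then has the same residual law under $F_+$ and $F_-$.

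### 4.2 The one-way layout

Split the observations into $q$ groups whose sizes differ by at most one, and take the group indicators as the columns of $X$. Put $\Omega_a(d)=\sum_{1\le j\le\log d}j^{-1/a}$.

**Lemma 5.** This design confounds two laws $F_\pm\in\mathcal F$ for which $W_1(F_+,F_-)$ and $\inf_v\{R_+(v)+R_-(v)\}$ are both at least $c/\Omega_a(d)$.

**Proof.** Every group has size at most $m=\lceil1/\gamma\rceil$. At most $3d$ observations lie in groups of size three or more. Indeed, if such groups exist, then all sizes $n_g$ are at least two, $\sum_g(n_g-2)=N-2q$, and $n_g\le3(n_g-2)$ for $n_g\ge3$.

We use the following case of Poisson summation. If $\varphi$ is continuous, decays at least as fast as $|u|^{-3}$, and has Fourier transform supported in $(-2\pi,2\pi)$, then

$$
\sum_{u\in\mathbb Z+\tau}\varphi(u)=\int\varphi\qquad\text{for every }\tau.\tag{10}
$$

Let $f_0$ be the probability density proportional to $\operatorname{sinc}^4(u/(4m))$. Its Fourier transform is supported in $[-1/m,1/m]$. By (10), the weights $f_0(u)$ define a mean-zero law on each lattice $\mathbb Z+\tau$.

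The function $G(s)=\sum_{j\ge0}f_0(s-j)$ is entire and tends to 0 and 1 at the two ends of the real line. So $G=\alpha$ has finitely many real solutions. Choose $\tau\in[1/8,1/4]$ so that none lies in $\mathbb Z\pm\tau$. The distribution functions of the two lattice laws on $\mathbb Z\pm\tau$ then stay at least $2\kappa$ away from $\alpha$, for some $\kappa=\kappa(\alpha,\gamma)>0$.

We next lighten the tails. Let $n=\lceil\log d\rceil+n_0$, where the constant $n_0$ ensures $12de^{-2n}\le\eta_0$. For a small constant $\epsilon\le1/(2m)$, put

$$
\ell=\frac{\epsilon}{\sum_{j\le n}j^{-1/a}},\qquad g(u)=\prod_{j\le n}\operatorname{sinc}^2(\ell uj^{-1/a}),\qquad f=\frac{f_0g}{\int f_0g}.
$$

Since $1-\epsilon^2u^2\le g(u)\le1$, we may assume $\int f_0g\ge1/2$. The Fourier transform of $f$ is supported in $[-2/m,2/m]$. Let $\xi$ have weights $f(u)$ on $\mathbb Z+\tau$.

For $m'\le m$ independent copies of $\xi$ and integers $k_i$, formula (10) gives

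$$
\mathbb P\{\xi_i-\xi_1=k_i,\ 2\le i\le m'\}=\int f(u)\prod_{i=2}^{m'}f(u+k_i)\,du.
$$

The right side does not depend on $\tau$. Since $f$ is even, $\xi$ and $-\xi$ produce exactly the same within-group differences in law.

If $j\le n$ and $|\ell u|\ge ej^{1/a}$, each of the first $j$ factors of $g(u)$ is at most $e^{-2}$. Hence

$$
\mathbb P\{|\ell\xi|\ge ej^{1/a}\}\le2e^{-2j}\qquad(1\le j\le n).\tag{11}
$$

Let $\xi'$ be $\xi$ conditioned on $|\ell\xi|<en^{1/a}$. It satisfies (11) for all $j\ge1$. Its weights are proportional to $f_0\tilde g$, where $|1-\tilde g(u)|\le\min\{1,\epsilon^2u^2\}$. By dominated convergence, we can fix $\epsilon$ independently of $n$ so that $\mu=\mathbb E\xi'$ satisfies $|\mu|\le1/16$ and the distribution functions of $\pm\xi'$ stay at least $\kappa$ away from $\alpha$.

Let $F_\pm$ be the laws of $\pm b\ell(\xi'-\mu)$. By (11), they belong to $\mathcal F$ for a small constant $b$. Centering does not affect differences, and truncation matters only in groups of size at least three. The residual laws are therefore within $2\cdot3d\cdot2e^{-2n}\le\eta_0$ in TV.

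The supports lie in $b\ell(\mathbb Z\pm(\tau-\mu))$, and $2(\tau-\mu)\in[1/8,5/8]$. So the supports are at least $b\ell/8$ apart, which bounds $W_1$. The $\alpha$-quantiles $Q_\pm$ are atoms and are at least as far apart. Finally,

$$
R_\pm(v)=\int_{Q_\pm}^v(F_\pm(s)-\alpha)\,ds\ge\kappa|v-Q_\pm|.
$$

Since $\ell\asymp1/\Omega_a(d)$, both claims follow. ∎

### 4.3 An affine-plane design

For $a\le2$, we have $1/\Omega_a(d)\asymp\psi_a(d)$. For $a>2$, Lemma 5 misses the factor $(\log\log d)^{1-1/a}$. We recover it with blocks in which every residual contrast is spread over many observations.

**Lemma 6.** Let $a>2$, let $\gamma N\le q$, and let $d$ exceed a large constant. Some $N\times q$ design of rank $q$ confounds two laws $F_\pm\in\mathcal F$ with $W_1(F_+,F_-)\ge c\psi_a(d)$.

**Proof.** Here $1<a'<2$. For a large constant $C_1$, put

$$
k=\Big\lceil\frac{C_1\log d}{\log\log d}\Big\rceil,\quad b=\lfloor k^{1/20}\rfloor,\quad n=\lfloor kb^{-a'}\rfloor,\quad w=b^4,\quad\theta=b^{-(2-a')/4}.
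$$

Choose a prime $L\in[4w/\gamma,8w/\gamma]$ and put $m=L^2\le Ck^{2/5}$.

*The design.* A block has $m$ observations, indexed by the points of $\mathbb F_L^2$. Its columns are the indicators of all lines in $w$ parallel classes, so its rank is at most $wL\le\gamma m/4$. Use $B=\min\{d,\lfloor N/m\rfloor\}$ disjoint blocks. Split the remaining observations into pairs and at most one singleton, each with its own indicator column.

The total rank is at most $\gamma Bm/4+(N-Bm+1)/2$. If $B=d$, this is at most $(N-d)/2=q$. Otherwise it is at most $\gamma N/4+m/2\le q$. Add columns to reach rank $q$ and choose a basis. The new residual vector is a function of the old one, so it suffices to treat the design before this enlargement.

*The error laws.* Let $U_j,U_j'$ be independent and uniform on $[-1/2,1/2]$. Let $f$ be the density of $\sum_{j\le k}U_j+b\sum_{j\le n}U_j'$. Its characteristic function is

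$$
\chi(t)=\operatorname{sinc}^k(t/2)\operatorname{sinc}^n(bt/2).
$$

For $\tau=\pm1/4$ and $t=2\pi\nu+s$, with $\nu\in\mathbb Z$ and $|s|\le\pi$, Poisson summation gives

$$
\phi_\tau(t):=\sum_{u\in\mathbb Z+\tau}f(u)e^{itu}=e^{2\pi i\nu\tau}\sum_{l\in\mathbb Z}\chi(s-2\pi l)e^{2\pi il\tau}.
$$

Consequently,

$$
|\phi_\tau(t)-e^{2\pi i\nu\tau}\chi(s)|\le|s|^k,\qquad|\phi_\tau(t)|\le\exp(-cn\min\{b^2s^2,1\}).\tag{12}
$$

The first bound uses $|\operatorname{sinc}(s/2-\pi l)|\le|s|/(\pi(2|l|-1))$ for $l\ne0$. The second uses $|s-2\pi l|\ge|s|$, the inequality $|\operatorname{sinc}(u/2)|\le e^{-c\min\{u^2,1\}}$, and the identity $\sum_l\operatorname{sinc}^2(s/2-\pi l)=1$.

By the first bound near $t=0$, the weights $f(u)$ on $\mathbb Z+\tau$ define a mean-zero random variable $\xi_\tau$. The two laws are reflections of each other, and each has at most $2k+1$ atoms. One can generate $\xi_\tau$ by omitting $U_1$ from the sum and rounding to the nearest point of $\mathbb Z+\tau$.

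Hoeffding's inequality gives

$$
\mathbb P\Big\{\Big|\sum_{i\le j}U_i\Big|>zj^{1/a'}\Big\}\le2\exp(-2z^2j^{1-2/a}).
$$

This probability is zero for $z>j^{1/a}$, so it is at most $2e^{-2z^a}$ for all $z>0$. Since $bn^{1/a'}\le k^{1/a'}$, it follows that $\mathbb P\{|\xi_\tau|>2zk^{1/a'}+1/2\}\le4e^{-2z^a}$. Thus the laws $F_\pm$ of $c_3k^{-1/a'}\xi_{\pm1/4}$ lie in $\mathcal F$ for a small constant $c_3$. Their supports are at least $c_3k^{-1/a'}/2\asymp\psi_a(d)$ apart.

*Residual contrasts in one block.* Let $\mathcal V\subset\mathbb R^m$ be the residual space, consisting of the vectors that sum to zero on every chosen line. For $t\in\mathcal V$, write $t_j=2\pi\nu_j+s_j$ as above, and put

$$
J(t)=\sum_j\min\{b^2s_j^2,1\}.
$$

The sum of $s$ over each chosen line belongs to $2\pi\mathbb Z$. We claim that

$$
J(t)<\frac wLb^2\theta^2\quad\Longrightarrow\quad\max_j|s_j|\le\theta\ \text{ and }\ \sum_j\nu_j=0.\tag{13}
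$$

Suppose first that $|s_j|>\theta$. Since $|s_j|\le\pi$, on each of the $w$ chosen lines through $j$ the other coordinates have a sum of absolute value at least $|s_j|$. By Cauchy–Schwarz, they contribute at least $\min\{1,b^2\theta^2/L\}=b^2\theta^2/L$ to $J(t)$. These lines meet only at $j$, so $J(t)\ge wb^2\theta^2/L$, a contradiction.

Suppose next that $\sum_j\nu_j\ne0$. Since $\sum_jt_j=0$, we have $\sum_js_j\ne0$. Each chosen parallel class therefore contains a line on which the sum of $s$ has absolute value at least $2\pi$. Select one such line per class.

The set $E=\{j:|s_j|>1/b\}$ has at most $J(t)<b^2$ points. At most $\binom{|E|}2\le w/2$ selected lines contain two of them. Let $s'$ be $s$ with its coordinates in $E$ set to zero. On each of the other selected lines, the sum of $s'$ has absolute value at least $\pi$. The Gram matrix of their indicators has diagonal entries $L$ and off-diagonal entries 1, so its norm is at most $2L$. Hence

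$$
J(t)\ge b^2\|s'\|^2\ge b^2\frac{\pi^2w}{4L},
$$

again a contradiction. This proves (13).

*Total variation.* If the premise of (13) holds, the phases in the first bound of (12) cancel in the product over $j$. Otherwise the second bound of (12) applies. All factors have modulus at most one, so

$$
\sup_{t\in\mathcal V}\Big|\prod_j\phi_{1/4}(t_j)-\prod_j\phi_{-1/4}(t_j)\Big|\le2m\theta^k+2e^{-cnb^2\theta^2}\le e^{-ck\log k}.\tag{14}
$$

The last step uses $nb^2\theta^2\ge kb^{(2-a')/2}/2$ and $a'<2$. The constant $c$ in (14) does not depend on $C_1$.

The two products are the characteristic functions of the unscaled residual vectors of a block. Each residual law has at most $(2k+1)^m$ atoms. Its mass at $z\in\mathcal V$ is the limit of the averages of $e^{-i\langle t,z\rangle}$ times its characteristic function over growing cubes in $\mathcal V$. Corresponding masses thus differ by at most the bound in (14). The TV distance for one block is at most

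$$
(2k+1)^me^{-ck\log k}\le d^{-2}
$$

when $C_1$ and $d$ are large, because $m\le Ck^{2/5}$. There are at most $d$ independent blocks, and the other groups contribute nothing. The total is at most $1/d\le\eta_0$. ∎

## 5 Minimax radius and excess cost

**Theorem 1.** Fix $a>0$, $A>1$, $p\in[1,\infty)$, $\alpha\in(0,1)$ and $\eta,\gamma\in(0,1/2)$. Under Assumption 2, there are constants $c,C>0$ such that the following statements hold whenever $\gamma N\le q\le N$. Here $d=\max\{N-2q,16\}$ and $\psi_a$ is given by (1).

(i) For every design of rank $q$ and every query point $x$,

$$
\tfrac12\mathcal E^*(X,x)\le r^*(X,x)\le C\big(\sqrt h+\psi_a(d)\big).
$$

(ii) There is a design of rank $q$ such that, for every $x$,

$$
r^*(X,x)\ge c\big(\sqrt h+\psi_a(d)\big).
$$

(iii) For the one-way layout and every $x$,

$$
\mathcal E^*(X,x)\ge\begin{cases}c\,\psi_a(d)-C\sqrt h,&a\le2,\\ c\,(\log d)^{-(1-1/a)}-C\sqrt h,&a>2.\end{cases}
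$$

In particular, this design has $\mathcal E^*(X,x)\asymp\psi_a(d)$ when $a\le2$ and $h$ is at most a sufficiently small multiple of $\psi_a(d)^2$.

**Proof.** Part (i) follows from Proposition 1 and (4).

For (ii), use Lemma 5 if $a\le2$ or $d$ is bounded, and Lemma 6 otherwise. Lemma 4 then gives both $r^*\ge c\psi_a(d)-C\sqrt h$ and $r^*\ge c\sqrt h$. A suitable convex combination of these inequalities proves (ii).

Part (iii) follows from Lemmas 4 and 5, since $\Omega_a(d)$ has order $1$ for $a<1$, order $\log\log d$ for $a=1$, and order $(\log d)^{1-1/a}$ for $a>1$. ∎

**Remark 2.** Query points of small leverage exist in every design, since the average feature vector has $h\le1/N$. Part (iii) also limits certificates that are obtained without covering $P_x$. If any method ensures $V(\hat v)\le\hat V\le V^*+r$ with probability at least $1-\eta$ for all $\beta$ and $F$, then $r\ge\mathcal E^*(X,x)$.

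## 6 Conclusions

With i.i.d. errors, a known tail bound and proportionally many fixed features, the regression-then-robustify guarantee can be improved by changing the center of the ball. In the worst case over designs, the improvement stops at the order $\sqrt h+\psi_a(d)$. The tail exponent determines this order, while the Wasserstein order affects only the constants. Under the condition $a>p$ of Ref. [3], every $p\ge2$ falls in the last regime of (1).

Three questions remain open. Our center is a minimum-distance estimator, and we have not shown that it can be computed in polynomial time. For $a>2$, the radius is determined up to constants, but our bounds on the excess cost at small leverage differ by the factor $(\log\log d)^{1-1/a}$. Finally, the lower-bound constants depend on $\gamma$, so Theorem 1 does not describe the transition to $q=o(N)$.

## References

[1] Mohajerin Esfahani P, Kuhn D. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, **2018**, 171: 115–166.

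[2] Qi M, Cao Y, Shen Z. Distributionally robust conditional quantile prediction with fixed design. *Management Science*, **2022**, 68: 1639–1658.

[3] Cheng B, Xie X. Distributionally robust conditional quantile prediction with Wasserstein ball. *JUSTC*, **2026**, 56.

[4] Kannan R, Bayraksan G, Luedtke J R. Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088, **2020**.

[5] Zhang C, Mao T, Wang R. Wasserstein distributionally robust quantile regression. arXiv:2603.14991, **2026**.

[6] Bickel P J, Freedman D A. Bootstrapping regression models with many parameters. In: *A Festschrift for Erich L. Lehmann*. Wadsworth, **1983**: 28–48.

[7] El Karoui N, Purdom E. Can we trust the bootstrap in high-dimension? arXiv:1608.00696, **2016**.

[8] Anscombe F J. Examination of residuals. In: *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, **1961**: 1–36.

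[9] McCullagh P, Pregibon D. $k$-statistics and dispersion effects in regression. *The Annals of Statistics*, **1987**, 15: 202–219.

[10] Kotlarski I. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, **1967**, 20: 69–76.

[11] Evdokimov K, White H. Some extensions of a lemma of Kotlarski. *Econometric Theory*, **2012**, 28: 925–932.

[12] Cattaneo M D, Jansson M, Newey W K. Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, **2018**, 113: 1350–1361.

[13] Chen Y. Covariance identification from regression residuals. arXiv:2610.41722, **2026**.

[14] Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, **2020**, 48: 1981–2007.

[15] Gassiat É, Le Corff S, Lehéricy L. Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, **2022**, 50: 303–323.

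[16] Ingham A E. A note on Fourier transforms. *Journal of the London Mathematical Society*, **1934**, 9: 29–32.

[17] Widrow B, Kollár I, Liu M C. Statistical theory of quantization. *IEEE Transactions on Instrumentation and Measurement*, **1996**, 45: 353–361.

[18] Villani C. *Optimal Transport: Old and New*. Springer, **2009**.

[19] Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press, **2013**.

[20] Ransford T. *Potential Theory in the Complex Plane*. Cambridge University Press, **1995**.
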